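# How Shallow Can Learning Be in a Hierarchical Generative Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossel introduced a hierarchical generative model in which a deep algorithm classifies perfectly, while algorithms that see only bounded order correlations of the labeled data do no better than guessing. We ask what order of correlation is needed, and whether better features would help.

Suppose there are about $n$ labeled examples, each with $k$ letters. We show that below the Kesten–Stigum bound, *every* summary of the form $\sum_v\phi(\text{example}_v)$ needs $n/\mathrm{polylog}\,n$ bits to be of any use. The feature map $\phi$ is arbitrary and may be learned from the unlabeled data. The bound is optimal up to logarithmic factors, as is the range of $k$ in which it holds. Together with a decoding theorem, it locates the order of correlation that is needed. This is essentially the least $s$ with $\binom ks(q-1)^s\ge n$, where $q$ is the alphabet size. Slightly below this order the correlations reveal almost nothing about the labels. Slightly above it they determine the entire labeled data set.

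## 1 Introduction

Mossel [Mos16] proposed an evolutionary model as a setting where depth can be proved necessary for learning. Sequences mutate down an unknown tree, the leaves are the examples, and the classes are subtrees. An algorithm is *$s$-shallow* if it sees the labeled examples only through the joint histograms of $s$ positions at a time. He showed that there is a regime where an efficient algorithm labels everything correctly, while $s$-shallow algorithms fail for every fixed $s$.

Once $s$ equals the length of the sequences, shallowness is no restriction. This suggests two questions.

- At what order $s$ do shallow algorithms begin to succeed?
- Is their failure caused by looking at few positions at a time? Would it help to pass each example through a deep network and average the outputs within each class?

We answer both. The obstacle is the averaging. No choice of features makes the class averages useful unless they occupy nearly one bit per labeled example. For histograms this gives an all-or-nothing transition: they are useless until their number of entries approaches the number of examples, and soon afterwards they are lossless. For instance, with sequences of length $(\log n)^2$, the transition is at $s=(1+o(1))\log n/\log\log n$.

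### 1.1 Related Work

The closest result is Theorem 4.6 of [Mos16], which builds on work on count reconstruction [MP03] and robust reconstruction [JM04]. For $m$ histograms of order $s$, it bounds the advantage over guessing by $Cmn^{-c}$, where $C$ and $c$ depend on $s$ in an unspecified way. Its proof couples each histogram separately, and we do not see how this controls the joint law of overlapping histograms. Our bound covers overlapping histograms, growing $s$, and arbitrary features.

Later work gave lower bounds for root reconstruction by message passing with bounded memory [JKLM19], by circuits [MMS20], and by polynomials [KM22, HM24, HM25]. The strongest polynomial bound, due to Huang and Mossel [HM25], shows that polynomials of degree $n^c$ have vanishing correlation with the root below the Kesten–Stigum bound. Such a bound does not control arbitrary functions of many statistics. The statistical query algorithm of [KM22] averages over positions rather than over leaves, so it does not conflict with our results.

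Hsieh et al. [HKK+26] turn low-degree bounds into total variation bounds for certain symmetric statistics, when the null distribution is a product measure. Our argument, like theirs, is related to the method of bounded independence plus noise [HLV18, FK18]. Here neither hypothesis is a product measure, and the noise has to come from the data itself.

Additive summaries are also called linear sketches, and they form the pooling layer of Deep Sets [ZKR+17]. The width lower bound of [WFE+19] concerns representing all continuous set functions. Ours concerns a single statistical task.

## 2 The Hierarchical Generative Model

### 2.1 Representations

We use the i.i.d. model (IIDM) of [Mos16]. Each node $v$ of a $d$-ary tree has a representation $R(v)\in[q]^k$. Along each edge, the $k$ letters pass independently through the channel
$$M(a,b)=\lambda\,1\{a=b\}+\frac{1-\lambda}{q}.$$
Unless it is specified, the representation of the root is drawn from the uniform distribution $\pi$ on $[q]^k$. We call the representations of the leaves *rows*.

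### 2.2 The inference problem

We use the instances of [Mos16, Definition 4.4]. Fix $0<h_0<h_1$ with $d^{h_1-h_0}>2$, and take a tree of height $h_1+h$.

- The $d^{h_0}$ nodes at depth $h_0$ receive distinct labels in a uniformly random order. Their descendants inherit these labels.
- Below each such node, two random nodes at depth $h_1$ are chosen, under different children. The leaves below these two nodes are labeled.

Thus the labeled data of a class consists of two subtrees, each with
$$n=d^h$$
leaves. The learner receives the rows without their positions in the tree, and must label the unlabeled rows. Guessing succeeds with probability $d^{-h_0}$.

## 3 Shallow Learning and Additive Summaries

**Definition 3.1** ([Mos16]). The *$s$-wise counts* of a set $S$ of leaves are the numbers $\#\{v\in S:R(v)_A=x\}$, for $A\subseteq[k]$ with $|A|\le s$ and $x\in[q]^A$. An algorithm is *$s$-shallow* if it uses only the unlabeled rows and the $s$-wise counts of the labeled leaves of each class.

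Our lower bounds hold for a much wider class.

**Definition 3.2.** An *additive summary* is a map $\phi$ from $[q]^k$ to an abelian group. Its value on a set $S$ of leaves is $\sum_{v\in S}\phi(R(v))$. Its *size* is
$$\log_2\#\{\phi(x_1)+\dots+\phi(x_n):x_1,\dots,x_n\in[q]^k\}.$$

For example, $m$ integer features bounded in absolute value by $L$ form a summary of size at most $m\log_2(2Ln+1)$. We place no computational restriction on $\phi$, or on what is done with the sum.

## 4 Main Results

### 4.1 Main parameters

Throughout, $d\ge2$, $q\ge3$ and $\lambda$ are fixed, and
$$d\lambda^2<1<d\lambda .$$
This is the regime of the separation in [Mos16]. Theorem 4.3 of that paper shows that if $q$ is large enough in terms of $d$ and $\lambda$, and $k\ge C\log n$, then an efficient algorithm given all the data labels every leaf correctly with high probability.

Constants depend only on $d,q,\lambda$, and $\log$ is the natural logarithm. Put $\theta=d\lambda^2=d^{-\gamma}$. Then $0<\gamma<1$, $\lambda<\theta$, and $\theta^h=n^{-\gamma}$.

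For $k\ge4\log n$ and $n$ large, define
$$N_s=\binom ks(q-1)^s,\qquad s^*=\min\{s:N_s\ge n\},\qquad \Lambda=\frac{k}{\log n},\qquad w=\frac{\log k}{\log\Lambda}.$$
For $1\le s\le2\log n$ we have
$$\frac{N_s}{N_{s-1}}=\frac{(q-1)(k-s+1)}{s}\ge\sqrt\Lambda\ge2. \tag{1}$$
Hence $s^*\le\lceil\log_2n\rceil$. Together with $N_s\le(eqk/s)^s$, (1) gives $s^*=\Theta(\log n/\log\Lambda)$ for $k\le n$.

The transition will have width $O(w)$. We always have $1\le w\le1+\log\log n$. Moreover, $w=O(1)$ if $k\ge(\log n)^{1+\varepsilon}$, and $w=o(s^*)$ if $k=n^{o(1)}$.

### 4.2 The power of high order correlations

**Theorem 4.1.** There is a constant $C$ with the following property. Let $n\ge C$, $C\log n\le k\le n$ and $s\ge s^*+Cw$. There is a decoder which, for any fixed set $S$ of at most $2n$ leaves, recovers the multiset of rows of $S$ from its $s$-wise counts with probability at least $1-1/n$.

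At this order, a shallow algorithm can recover the labeled data and then run any algorithm it likes. For large $q$ it therefore classifies perfectly. The decoder searches over $[q]^k$, and runs in polynomial time when $k=O(\log n)$.

### 4.3 The weakness of small summaries

Our main theorem concerns a single tree of height $h\ge2$, with $n=d^h$ leaves.

**Theorem 4.2.** There is a constant $C$ with the following property. Let $\phi$ be an additive summary of size at most $n/(\log_2n)^C$. Let $\nu_a$ be the law of its value on the leaves when the root has representation $a$. Then for all $k$ and all $a,b\in[q]^k$,
$$d_{TV}(\nu_a,\nu_b)\le(\log_2n)^C\sqrt{kn^{-\gamma}} .$$

**Corollary 4.3.** For a suitable constant $C$ and large $n$, each of the following algorithms labels a random unlabeled leaf correctly with probability at most
$$d^{-h_0}+2d^{h_0}(\log_2n)^C\sqrt{kn^{-\gamma}}.$$

(a) An algorithm that reads the unlabeled rows, chooses an additive summary of size at most $n/(\log_2n)^C$, and receives its value on the labeled leaves of each class.

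(b) An $s$-shallow algorithm, where $k\ge4\log n$ and $s\le s^*-Cw$.

Consequently, for large $q$ and $C\log n\le k\le n^{\gamma-\varepsilon}$, **the order of correlation needed for classification is $s^*\pm O(w)$.** This determines the order up to an additive constant once $k\ge(\log n)^{1+\varepsilon}$.

Both restrictions in Theorem 4.2 are sharp up to logarithmic factors.

- *The size.* The joint histogram of the first $O(\log n)$ positions is a summary of size $O(n\log n)$. For large $q$ it suffices for perfect classification, by Mossel's algorithm.
- *The length.* Let $a$ and $b$ differ in every position, and take $\phi(x)=\sum_i(1\{x_i=a_i\}-1\{x_i=b_i\})$. The sum has mean $\pm kn\lambda^h$ and variance at most $kn\sum_jd^j\lambda^{2j}=kn/(1-\theta)$. So $d_{TV}(\nu_a,\nu_b)\to1$ when $kn^{-\gamma}\to\infty$. As $k$ passes $n^{\gamma+o(1)}$, the size needed drops from $n^{1-o(1)}$ to $O(\log (kn))$.

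The proof also allows a polynomial amount of adaptivity.

**Theorem 4.4.** There is a constant $C$ such that the following holds for all $t\ge\log_2n$. A procedure queries additive summaries of the leaves, choosing each in light of the earlier answers. The sizes of all but the last summary total at most $t$, and the last has size at most $n/t^C$. Then the laws of the answers under any two root representations are within total variation distance $t^C\sqrt{kn^{-\gamma}}$.

Theorem 4.2 follows by taking $t=\log_2n$. For $k\le n^{\gamma-\varepsilon}$, Theorem 4.4 also shows that fully adaptive procedures need $n^{\Omega(\varepsilon)}$ bits.

## 5 Proof Ideas

A local limit theorem is not available for nearly $n$ arbitrary statistics of $n$ dependent rows. We use three observations instead.

- **Broadcasting usually shares a secret.** Except with a small probability, a subtree of height $O(\log t)$ encodes its root letter so that fewer than $t$ leaves reveal *exactly nothing* about it. The exceptional subtrees form a sparse random set, which carries little information about the top of the tree.
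- **A small summary hides one row.** The law of a small summary of a large subtree is almost invariant under the shift $\phi(x)-\phi(x')$, for random $x,x'$.
- **Hiding multiplies.** Using $t$ large subtrees as independent noise, the law of the total becomes almost a polynomial of degree less than $t$ in the rows of any small subtree. The error is exponentially small in $t$.

We can therefore change the secrets of all the small subtrees, one at a time, without the summary noticing.

The decoder of Theorem 4.1 is a higher order associative memory in the sense of [New88, KH16]. Both proofs use one concentration inequality, which lets us treat the rows as independent at the cost of a constant in the exponent.

## 6 Discussion

### 6.1 The exact order

For $k=n^\alpha$, our results leave a bounded number of values of $s$ undecided. A single letter affects about $k^{s-1}$ counts, which suggests the following.

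**Conjecture 6.1.** Let $q$ be large and $k=n^\alpha$ with $0<\alpha<\gamma$. Then $s$-shallow algorithms fail if $(s-1)\alpha<1$, and can succeed if $(s-1)\alpha>1$.

### 6.2 More adaptive algorithms

Full-batch gradient descent with fixed-point gradients reads the labeled data through a sequence of additive summaries. For such procedures our bound is polynomial but not nearly linear.

**Problem 6.2.** For $k=n^{o(1)}$, do fully adaptive procedures need $n^{1-o(1)}$ bits?

## 7 The power of high order correlations: proofs

We write $\mathrm{KL}$ for relative entropy. We will use the variational formula
$$\log E_Pe^F=\max_Q\big(E_QF-\mathrm{KL}(Q\|P)\big)$$
and the standard inequalities
$$\tfrac14\|Q-P\|_1^2\le\|\sqrt Q-\sqrt P\|_2^2\le \mathrm{KL}(Q\|P)\le\chi^2(Q\|P). \tag{2}$$

### 7.1 A concentration inequality

Consider a tree of height at least one. Let $P$ be the joint law of all its representations, with uniform root. For a leaf $v$ with parent $v^-$, put $Y_v=(R(v^-),R(v))$. For any law $Q$ of the representations, let $Q^v$ be the law of $Y_v$.

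**Lemma 7.1.** There is a constant $p\ge2$, independent of $k$ and of the height, such that:

(a) $E_P\prod_vf_v(Y_v)^{1/p}\le\prod_v\big(E_Pf_v(Y_v)\big)^{1/p}$ for all functions $f_v\ge0$;

(b) $\sum_v\mathrm{KL}(Q^v\|P^v)\le p\,\mathrm{KL}(Q\|P)$ for all $Q$.

*Proof.* The two statements are equivalent, by the duality in [CC09]. To derive (a) from (b), apply the variational formula to $F=\frac1p\sum_v\log f_v$ and to each $\log f_v$. To derive (b) from (a), take $f_v=dQ^v/dP^v$. Statement (a) for $k=1$ implies (a) for all $k$, by integrating out one position at a time. So it suffices to prove (b) for $k=1$.

Let $F=\sum_vg_v(Y_v)$, and reveal the nodes in breadth-first order. Revealing a node $u$ of height $j\ge0$ changes the conditional expectation of $g_v(Y_v)$ only if $v$ is $u$ or a descendant of $u$. Since $M$ contracts oscillations by $\lambda$, the martingale increment lies in an interval of length
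$$c_u=2\lambda^{j-1}\sum_{v\text{ below }u}\|g_v\|_\infty .$$
By Cauchy–Schwarz, $\sum_uc_u^2\le4\lambda^{-2}\sum_j\theta^j\sum_v\|g_v\|_\infty^2$. Hoeffding's lemma gives
$$\log E_Pe^{F-E_PF}\le C_0\sum_v\|g_v\|_\infty^2,\qquad C_0=\frac1{2\lambda^2(1-\theta)}.$$
Let $\Delta_v=\|Q^v-P^v\|_1$ and $g_v=\frac{\Delta_v}{2C_0}\operatorname{sign}(Q^v-P^v)$. The variational formula gives $\mathrm{KL}(Q\|P)\ge\sum_v\Delta_v^2/(4C_0)$. Every atom of $P^v$ has mass at least $(1-\lambda)/q^2$, so (2) gives $\mathrm{KL}(Q^v\|P^v)\le q^2\Delta_v^2/(1-\lambda)$. This proves (b). ∎

### 7.2 Decoding the rows

For letters $a,b$, let $\kappa(a,b)=(q\,1\{a=b\}-1)/(q-1)$. For $x,y\in[q]^k$, define the overlap and the normalized Krawtchouk kernel by
$$\rho(x,y)=\frac1k\sum_i\kappa(x_i,y_i),\qquad K_r(x,y)=\binom kr^{-1}\sum_{|A|=r}\prod_{i\in A}\kappa(x_i,y_i).$$
Then $-\frac12\le\rho\le1$, the function $1-\rho$ is a metric, and $|K_r|\le1$. For $x\sim\pi$, the variables $\kappa(x_i,y_i)$ are independent with mean $0$ and variance $1/(q-1)$. Hence $EK_r^2=1/N_r$.

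**Lemma 7.2.** $|K_r|\le\big(|\rho|+2\sqrt{r/k}\big)^r$.

*Proof.* The identity $\kappa^2=\frac{q-2}{q-1}\kappa+\frac1{q-1}$ gives the recurrence
$$k\rho K_j=(k-j)K_{j+1}+j\tfrac{q-2}{q-1}K_j+\tfrac j{q-1}K_{j-1}.$$
Put $\beta=r/k$ and $z=|\rho|+2\sqrt\beta$. We may assume $z<1$. We show that $|K_j|\le z^j$ for $j\le r$. This is clear for $j\le1$. Inductively,
$$(1-\beta)|K_{j+1}|\le z^{j-1}(|\rho|z+2\beta).$$
This suffices, because $(1-\beta)z^2\ge|\rho|z+2\sqrt\beta z-\beta\ge|\rho|z+3\beta$. ∎

*Proof of Theorem 4.1.* Let $r=s^*+\lceil8w\rceil+r_0$, where the constant $r_0$ is chosen below, and let $\varepsilon=3/\sqrt\Lambda$. For $C$ large we have $r+1\le s$, $r\le2\log n$ and $\Lambda\ge48^2$. By (1), Lemma 7.2 and $\Lambda^w=k$,
$$N_r\ge nk^2,\qquad |K_r|\le(|\rho|+\varepsilon)^r,\qquad \varepsilon\le\tfrac1{16},\qquad(2\varepsilon)^r\le\Lambda^{-r/4}\le k^{-2}. \tag{3}$$
For $y\in[q]^k$ and $i\in[k]$, the $(r+1)$-wise counts determine
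$$H_i(y)=\sum_{v\in S}1\{R(v)_i=y_i\}\,K_r(R(v),y).$$
The decoder outputs all $y$ such that $H_i(y)>\frac12$ for every $i$.

Write $\rho_v=\rho(R(v),y)$. Call $v$ *near* $y$ if $|\rho_v|>\varepsilon$, and *far* otherwise. Hoeffding's inequality gives $P(|\rho_v|>z)\le2e^{-kz^2/2}$. Thus $P(v\text{ is near})\le2n^{-9/2}$ and $Ee^{k\rho_v^2/4}\le3$. We claim that the following three events hold together with probability at least $1-1/n$.

*(i) Any two leaves of $S$ have overlap at most $3/4$.* The expected overlap is at most $\lambda^2<1/2$. So this fails with probability at most $2n^2e^{-k/32}$.

*(ii) For every $y$, $\sum_{v\text{ near}}\rho_v^2\le C_1$, where $C_1$ is a constant.* Let $f_v=\exp(k\rho_v^2\,1\{v\text{ near}\}/8)$. By Cauchy–Schwarz, $Ef_v\le1+\sqrt6\,n^{-9/4}$. Lemma 7.1(a) gives $E\prod_{v\in S}f_v^{1/p}\le2$. So (ii) fails with probability at most $2q^ke^{-kC_1/(8p)}\le e^{-k}$, for a suitable $C_1$.

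*(iii) For every $y$ and $i$, the far leaves contribute at most $1/8$ in absolute value to $H_i(y)$.* Let
$$g(x)=1\{x_i=y_i\}\,K_r(x,y)\,1\{|\rho(x,y)|\le\varepsilon\}.$$
Without the last indicator this function has mean zero under $\pi$, since $r\ge2$. Hence $|Eg|\le2n^{-9/2}$. By (3), $|g|\le k^{-2}$ and $Eg^2\le1/(nk^2)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $Ee^{\pm k^{3/2}g}\le1+2k/n$. Lemma 7.1(a) now gives
$$E\exp\Big(\pm\frac{k^{3/2}}p\sum_{v\in S}g(R(v))\Big)\le e^{2k}.$$
So (iii) fails with probability at most $2kq^k\exp(2k-k^{3/2}/(8p))$. For $C$ large, the three failure probabilities sum to at most $1/n$.

Assume (i)–(iii). Fix $y$, and let $u\in S$ maximize $\rho_u$. By (i) and the triangle inequality, $|\rho_v|\le7/8$ for all $v\ne u$. By (3) and (ii), the near leaves other than $u$ contribute at most
$$\sum_{v\ne u\text{ near}}(|\rho_v|+\varepsilon)^r\le4C_1(15/16)^{r-2}\le\tfrac18$$
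in absolute value, for a suitable $r_0$. If $u$ is far, its own term has absolute value at most $k^{-2}\le1/8$. So in all cases, for every $i$, the terms of $H_i(y)$ with $v\neq u$ sum to at most $3/8$ in absolute value.

If $y$ is a row, then $y=R(u)$, and $H_i(y)\ge5/8$ for all $i$. Otherwise $R(u)_i\ne y_i$ for some $i$, and then $H_i(y)\le3/8$. The rows are distinct by (i), so the decoder returns their multiset. ∎

## 8 The limited power of small summaries

### 8.1 On robust reconstruction

In this subsection and the next, $k=1$. Let $x_0$ be the root letter and $x=(x_v)$ the leaf letters of a tree of height $j$. Let $A$ contain each leaf independently with probability $\delta$, and put $O=(A,x_A)$. Let $\chi_j$ be the $\chi^2$ divergence of the law of $O$ given $x_0=a$ from its unconditional law. By symmetry it does not depend on $a$.

The next lemma is a version of the theorem of Janson and Mossel [JM04]. We prove it by their method because we need the exact rate.

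**Lemma 8.1.** There are constants $\delta_0\in(0,1)$ and $C$ such that $\chi_j\le C\theta^j$ for all $j\ge0$ and $\delta\le\delta_0$.

*Proof.* Take a tree of height $j+1$. Let $1+f^i_a$ be the likelihood ratio of the observations below the $i$th child, given $x_0=a$, relative to their unconditional law. Put $|f|^2=\frac1q\sum_af_a^2$.

Under the product of the $d$ unconditional laws, the vectors $f^1,\dots,f^d$ are independent, have mean zero, and satisfy $E|f^i|^2=\lambda^2\chi_j$. They lie in the compact convex set $\mathcal K=\{f:\sum_af_a=0,\ f_a\ge-\lambda\}$. Moreover $\chi_{j+1}=E\Psi(f^1,\dots,f^d)$, where
$$\Psi=\frac{\frac1q\sum_a(L_a-\bar L)^2}{\bar L},\qquad L_a=\prod_i(1+f^i_a),\qquad\bar L=\frac1q\sum_aL_a .$$
Since $\bar L\ge(1-\lambda)^d$, the function $\Psi$ is smooth near $\mathcal K^d$.

Let $E_i$ average over $f^i$, and let $T_i$ substitute $f^i=0$. Since $Ef^i=0$, Taylor's formula gives
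$$(E_i-T_i)\Psi=E_i\int_0^1(1-z)\,\nabla_i^2\Psi(\dots,zf^i,\dots)[f^i,f^i]\,dz .$$
Expand $\prod_iE_i=\prod_i\big(T_i+(E_i-T_i)\big)$. A term with $l$ factors $E_i-T_i$ is $O(\chi_j^l)$. The term with $l=0$ vanishes. The terms with $l=1$ sum to $\theta\chi_j$, because $\Psi(0,\dots,f,\dots,0)=|f|^2$. Since $\chi_j\le q-1$, we obtain
$$\chi_{j+1}\le\theta\chi_j+C'\chi_j^2 .$$
Now $\chi_0=\delta(q-1)$. For $\delta_0$ small, induction gives $\chi_j\le\chi_0(\frac{1+\theta}2)^j$. Therefore $\chi_j\le\chi_0\theta^j\prod_{l<j}(1+C'\chi_l/\theta)\le C\theta^j$. ∎

### 8.2 Broadcasting as secret sharing

Call a family $(U_a)_{a\in[q]}$ of laws of the leaf letters *$t$-private* if its marginal on any set of fewer than $t$ leaves does not depend on $a$. This is bounded indistinguishability in the sense of [BIVW16]. Let $P^j_a$ be the law of the leaf letters of a tree of height $j$ with root letter $a$.

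**Proposition 8.2.** There is a constant $r\ge1$ such that, for every $\ell\ge0$, there is a $2^\ell$-private family $(U_a)$ with
$$(1-\delta_0/2)\,U_a\le P_a^{r\ell}\quad\text{for all }a .$$

Doubling the degree every constant number of levels is also the plan of [KM22, HM25]. We need exact equality of marginals even though $\lambda\neq0$, and we obtain it from the following lemma.

**Lemma 8.3.** There are $r\ge1$ and $\delta\in[\delta_0/2,\delta_0]$ with the following property. Let $\mu_a$ be the law of $(A,x)$ in the tree of height $r$ given $x_0=a$. There are probability measures $\mu'_a$ with $(1-\delta_0/2)\mu_a'\le\mu_a$ such that, for every leaf $v$, the law of $(A,x_A,x_v)$ under $\mu_a'$ does not depend on $a$.

*Proof.* The constants below do not depend on $r$.

*Step 1: one more leaf says little.* Let $J(\delta)=I(x_0;O)$. By Lemma 8.1, $J(\delta_0)\le C\theta^r$. Differentiating in $\delta$ gives
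$$\sum_vI(x_0;x_v\mid O)=(1-\delta)J'(\delta).$$
By the mean value theorem, we can choose $\delta\in[\delta_0/2,\delta_0]$ for which this sum is $O(\theta^r)$.

Let $\mu=\frac1q\sum_a\mu_a$. For a value $o=(A,x_A)$ of $O$, let $m_{a,o,v}$ and $m_{o,v}$ be the laws of $x_v$ under $\mu_a(\cdot|o)$ and $\mu(\cdot|o)$. Put
$$\Delta_{a,o}^2=\sum_{v\notin A}\|m_{a,o,v}-m_{o,v}\|_1^2.$$
By Pinsker's inequality,
$$\sum_a\sum_o\mu_a(o)\,\Delta_{a,o}^2=O(\theta^r). \tag{4}$$

*Step 2: correcting the marginals.* Fix $a$ and $o$, and take expectations under $\mu_a(\cdot|o)$. Consider functions
$$F=c+\sum_{v\notin A}g_v(x_v),\qquad\text{where }\sum_{b\in[q]}g_v(b)=0.$$
This representation of $F$ is unique. Put $|g|^2=\sum_v\|g_v\|_\infty^2$. We claim that $E|F|\ge c_0|g|$ for a constant $c_0>0$.

Condition on all the internal nodes. The letters $x_v$, $v\notin A$, are then independent, and each takes every value with probability at least $(1-\lambda)/q$. Let $x'$ be a conditionally independent copy, and put $W=F(x)-F(x')$. This is a sum of independent symmetric terms, and conditionally
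$$EW^2\ge\Big(\frac{1-\lambda}q\Big)^2|g|^2,\qquad EW^4\le48|g|^4 .$$
The claim follows from $2E|F|\ge E|W|\ge(EW^2)^{3/2}(EW^4)^{-1/2}$.

The linear functional $F\mapsto\sum_v(m_{o,v}-m_{a,o,v})(g_v)$ is at most $\Delta_{a,o}|g|\le\Delta_{a,o}E|F|/c_0$ in absolute value. By the Hahn–Banach theorem, it equals $E[\psi_{a,o}F]$ for a function $\psi_{a,o}$ with
$$\|\psi_{a,o}\|_\infty\le\Delta_{a,o}/c_0 .$$
Thus $(1+\psi_{a,o})\,\mu_a(\cdot|o)$ has total mass one, and its marginal at each $v\notin A$ is $m_{o,v}$.

*Step 3: discarding bad observations.* Fix $\varepsilon\in(0,1)$ with $(1-\delta_0/2)(1+\varepsilon)\le(1-\varepsilon)^2$. Call $o$ *good* if, for every $a$,
$$\mu_a(o)\ge(1-\varepsilon)\mu(o)\qquad\text{and}\qquad\|\psi_{a,o}\|_\infty\le\varepsilon .$$
By Lemma 8.1 and Chebyshev's inequality, the first condition fails on a set of $\mu$-measure $O(\theta^r)$. By (4) and Markov's inequality, the set where the first holds but the second fails also has $\mu$-measure $O(\theta^r)$. Choose $r$ so that $\mu(\text{good})\ge1-\varepsilon$, and set
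$$\mu'_a(o,x)=\mu(o\mid\text{good})\,(1+\psi_{a,o}(x))\,\mu_a(x\mid o).$$
This is a probability measure, and it is at most $(1+\varepsilon)(1-\varepsilon)^{-2}\mu_a$. Under it, neither the law of $O$ nor the law of any $x_v$ given $O$ depends on $a$. ∎

*Proof of Proposition 8.2.* Every family is $1$-private, so the case $\ell=0$ holds. Suppose that $(U_a)$ works for $\ell$, and let $t=2^\ell$. With $r$ and $\delta$ from Lemma 8.3, write
$$P_a^{r\ell}=(1-\delta)U_a+\delta V_a$$
for probability measures $V_a$. We can sample $P_a^{r(\ell+1)}$ as follows. First draw $(A,x)\sim\mu_a$ at depth $r$. Then, independently below each node $v$ at that depth, use $V_{x_v}$ if $v\in A$ and $U_{x_v}$ otherwise.

Let $U'_a$ be the result of this procedure with $\mu'_a$ in place of $\mu_a$. Then $(1-\delta_0/2)U_a'\le P_a^{r(\ell+1)}$. A set of fewer than $2t$ leaves has $t$ or more leaves below at most one node $v$ at depth $r$. (If there is no such node, take any $v$.) Its marginal therefore depends only on the law of $(A,x_A,x_v)$. So $(U'_a)$ is $2t$-private. ∎

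### 8.3 Small summaries hide rows

We return to general $k$ and fix a summary $\phi$. Products of signed measures on the group will denote convolutions. Let $e_x$ be the point mass at $\phi(x)$, and let $\bar e=E_{x\sim\pi}e_x$. For a probability measure $\nu$, define
$$\tau_\nu(x)=\|(e_x-\bar e)\,\nu\|_1\in[0,2].$$
This measures how visible the row $x$ is under noise drawn from $\nu$.

The next lemma adapts the principle that small entropy implies almost invariance, familiar from random walks on groups [KV83].

**Lemma 8.4.** Let $Z$ be the value of $\phi$ on the leaves of a tree with $N\geq d$ leaves and any fixed root representation $a$. Suppose that $Z$ takes at most $2^B$ values, and let $\nu$ be its law. Then
$$E_\pi\tau_\nu^2\le C\,\frac{B+k}N .$$

*Proof.* For each $z$ in the support of $\nu$, let $Q$ be $P$ conditioned on the root being $a$ and on $Z=z$. Then $\mathrm{KL}(Q\|P)=k\log q+\log(1/\nu(z))$. Apply Lemma 7.1(b) and average over $z\sim\nu$. We find a leaf $v$ such that, given the root $a$,
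$$\mathrm{KL}\big(\mathrm{law}(Y_v,Z)\,\|\,P^v\otimes\nu\big)\le\eta:=p(k\log q+B)/N .$$

Let $x=R(v)$, and let $x'$ be a fresh child of $R(v^-)$. Let $\beta$ be the joint law of two children of a uniform parent. By data processing and (2), the square root of the law of $(x,x',Z)$ is within $\sqrt\eta$ of $\sqrt{\beta\otimes\nu}$ in $\ell^2$.

Put $Z'=Z-\phi(x)$, the sum over the other leaves. Changing variables, the square root of the law of $(x,x',Z')$ is within $\sqrt\eta$ of the function
$$\sqrt{\beta(x,x')}\,F_x(z),\qquad\text{where }F_x(z)=\sqrt{\nu(z+\phi(x))}.$$
Both $\beta$ and the law of $(x,x',Z')$ are invariant under exchanging $x$ and $x'$. The triangle inequality therefore gives
$$E_\beta\|F_x-F_{x'}\|_2^2\le4\eta.$$

Under $\beta$, the step from $x$ to $x'$ is the chain $(M^2)^{\otimes k}$, whose spectral gap is $1-\lambda^2$. The Poincaré inequality, applied for each $z$, gives
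$$E_{\pi\otimes\pi}\|F_x-F_{x'}\|_2^2\le\frac{4\eta}{1-\lambda^2}.$$
Finally, $\|(e_x-e_{x'})\nu\|_1=\|F_x^2-F_{x'}^2\|_1\le2\|F_x-F_{x'}\|_2$. Averaging over $x'$ and using Jensen's inequality, $E_\pi\tau_\nu^2\le16\eta/(1-\lambda^2)$. ∎

The expansion in the next proof is of the kind used in [FK18].

**Lemma 8.5.** Let $X$ and $X'$ be random lists of $D$ rows which have the same marginal on every set of fewer than $t$ indices. Let $\alpha$ and $\alpha'$ be the laws of $\sum_v\phi(X_v)$ and $\sum_v\phi(X'_v)$. For any probability measures $\nu_1,\dots,\nu_t$,
$$\|(\alpha-\alpha')\,\nu_1\cdots\nu_t\|_1\le E\,\Gamma(X)+E\,\Gamma(X'),\qquad\Gamma(x)=\sum_{v_1<\dots<v_t}\prod_{i=1}^t\tau_{\nu_i}(x_{v_i}).$$

*Proof.* Put $\xi_v=e_{x_v}-\bar e$ and expand $\prod_v(\bar e+\xi_v)$. Group the terms with at least $t$ factors $\xi_v$ according to their first $t$ such factors. This gives
$$\prod_ve_{x_v}=\sum_{|S|<t}\bar e^{\,D-|S|}\prod_{v\in S}\xi_v+\sum_{v_1<\dots<v_t}\xi_{v_1}\cdots\xi_{v_t}\,\bar e^{\,v_t-t}\prod_{v>v_t}e_{x_v}.$$
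The first sum has the same expectation under $X$ and $X'$. In each term of the second, pair $\xi_{v_i}$ with $\nu_i$. The remaining factors are probability measures, and $\|\cdot\|_1$ is submultiplicative under convolution. ∎

### 8.4 Proof of Theorems 4.2 and 4.4

It suffices to prove Theorem 4.4. We have $t\ge2$ and $n\le2^t$. After doubling $C$, we may assume that $t=2^\ell$ for an integer $\ell$. We may also assume that the procedure is deterministic, and that
$$t^{2C}k<n^\gamma, \tag{5}$$
since otherwise the bound is trivial.

*Cutting the tree.* Let $m$ be the least power of $d$ exceeding $t$, so that $m\le dt$. Call the $m$ subtrees at depth $\log_dm$ *branches*. Call the subtrees of height $r\ell$ *blocks*, where $r$ is from Proposition 8.2. A block has $D=d^{r\ell}$ leaves, and $mD\le t^{C_1}$ for a constant $C_1$.

Let $h'=h-\log_d(mD)$ be the distance from the root of a branch to the roots of its blocks. For $C\ge \max(C_1,1)$, (5) gives
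$$h'\ge0,\qquad k\lambda^{h'}\le k\theta^{h'}\le t^{C_1}kn^{-\gamma}\le1,\qquad \max(k,t)\le n/t^C. \tag{6}$$

Fix the representations of the roots of all the branches. We will show that changing one of them, say from $a$ to $b$, changes the law of the answers by at most
$$O\big(\sqrt{k\theta^{h'}}\big)+4^{-t} \tag{7}$$
in total variation. This proves the theorem. Indeed, any two assignments to the branch roots differ by at most $m$ such changes, and the law given the top root is a mixture over assignments. By (6) and $4^{-t}\le n^{-2}$, $m$ times (7) is at most $t^C\sqrt{kn^{-\gamma}}$ for $C$ large.

*The coupling.* By Proposition 8.2, we can write $P^{r\ell}_c=(1-\delta_0)U_c+\delta_0V_c$ for $c\in[q]$, where $(U_c)$ is $t$-private. Generate the branch being changed as follows.

1. Draw the representations $\sigma_u$ of the block roots $u$.
2. For each position $i$, draw a set $A_i$ containing each block independently with probability $\delta_0$.
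3. Independently for each $u$ and $i$, draw position $i$ of block $u$ from $V_{\sigma_{u,i}}$ if $u\in A_i$, and from $U_{\sigma_{u,i}}$ otherwise.

Let $O_i=(A_i,(\sigma_{u,i})_{u\in A_i})$. These observations are independent across positions, and squared Hellinger distance is subadditive for products. By Lemma 8.1 and (2), the laws of $(O_1,\dots,O_k)$ under $a$ and $b$ are within total variation distance $O(\sqrt{k\theta^{h'}})$.

So we can couple steps 1 and 2 under $a$ and $b$ in such a way that the event $\mathcal E$ that all the $O_i$ agree satisfies
$$P(\mathcal E^c)=O\big(\sqrt{k\theta^{h'}}\big).$$
Let $\Omega$ denote the outcome of this coupling. Let $W$ and $W'$ be the two laws of all $n$ rows, restricted to $\mathcal E$. These are subprobability measures, and they do not depend on any summary.

*One summary.* We claim that for every summary $\phi$ of size at most $2n/t^C$, the images of $W$ and $W'$ under the sum satisfy
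$$\|\phi_*W-\phi_*W'\|_1\le8^{-t}. \tag{8}$$

Let $\nu_1,\dots,\nu_t$ be the laws of the sum over $t$ of the unchanged branches. A sum of $n/m$ terms has no more possible values than a sum of $n$ terms, since translation is injective. Lemma 8.4 and (6) give $E_\pi\tau_{\nu_i}^2=O(t^{1-C})$. Since $\tau_{\nu_i}\le2$, $p\ge2$ and $D\le t^{C_1}$, we can choose $C$ so large that
$$D\,\big(E_\pi\tau_{\nu_i}^p\big)^{1/p}\le\frac1{16e^q}. \tag{9}$$

Condition on $\Omega\in\mathcal E$. The blocks are then independent of each other and of the unchanged branches. Let $X^u$ and $X'^u$ be the rows of block $u$ in the two experiments. In each position they are drawn either from the same law $V_c$, or from two members of the $t$-private family. The positions are independent, so $X^u$ and $X'^u$ have the same marginals on fewer than $t$ rows.

Replace the blocks one at a time, and apply Lemma 8.5 to each replacement. Convolving with the other blocks and branches can only decrease the norm. Averaging over $\Omega$, and then dropping the restriction to $\mathcal E$, we obtain
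$$\|\phi_*W-\phi_*W'\|_1\le\sum_u\big(E\,\Gamma(X^u)+E\,\Gamma(X'^u)\big).$$

In these expectations each block has its original law. The law of its root has density at most $(1+q\lambda^{h'})^k\le e^q$ with respect to $\pi$, by (6). Lemma 7.1(a) and (9) therefore give
$$E\,\Gamma(X^u)\le e^qD^t\prod_{i=1}^t\big(E_\pi\tau_{\nu_i}^p\big)^{1/p}\le e^q(16e^q)^{-t}\le\tfrac12\,16^{-t}.$$
The same holds for $X'^u$. There are at most $n\le2^t$ blocks, so (8) follows.

*Adaptivity.* The list $\omega$ of all answers but the last has at most $2^t$ possible values, by induction on the decision tree. Each $\omega$ determines all the queries, including the last. Together these queries form a single summary $\phi_\omega$, with values in a product group, of size at most $t+n/t^C\le2n/t^C$.

The procedure receives the answers $(\omega,z)$ exactly when the value of $\phi_\omega$ is $(\omega,z)$. Summing (8) over $\omega$, the laws of the answers under $W$ and $W'$ are within $2^t8^{-t}=4^{-t}$ in $\ell^1$. Adding $P(\mathcal E^c)$ gives (7). ∎

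### 8.5 The limited power of shallow algorithms

*Proof of Corollary 4.3.* (a) Condition on the labeling, the locations of the labeled subtrees, the representations of their roots, the unlabeled rows, and the randomness of the algorithm. This fixes $\phi$, and the sums over the $2d^{h_0}$ labeled subtrees are independent.

Replace each sum by one generated from the root representation $(1,\dots,1)$. By Theorem 4.2, this changes the success probability by at most $2d^{h_0}(\log_2n)^C\sqrt{kn^{-\gamma}}$. After the replacement, the input of the algorithm is independent of the random assignment of labels. So the algorithm succeeds with probability $d^{-h_0}$.

(b) By inclusion–exclusion, the $s$-wise counts are determined by those whose word avoids the letter $q$. There are $\sum_{j\le s}N_j$ of these. By (1), $N_{s^*-1}<n$ and $\Lambda^w=k$,
$$\sum_{j\le s}N_j\le2N_s\le2n\Lambda^{-(s^*-1-s)/2}\le2nk^{-C/4}.$$
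So they form an additive summary of size at most $2nk^{-C/4}\log_2(n+1)$. Since $k\ge\log_2n$, for $C$ large this is within the size allowed by Theorem 4.2, and the argument of (a) applies. ∎

## References

[BIVW16] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, *Bounded indistinguishability and the complexity of recovering secrets*, CRYPTO, 2016.

[CC09] E. Carlen and D. Cordero-Erausquin, *Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities*, Geom. Funct. Anal. **19** (2009).

[FK18] M. Forbes and Z. Kelley, *Pseudorandom generators for read-once branching programs, in any order*, FOCS, 2018.

[HKK+26] J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty and S. Tiegel, *Rigorous implications of the low-degree heuristic*, arXiv:2601.05850.

[HLV18] E. Haramaty, C. H. Lee and E. Viola, *Bounded independence plus noise fools products*, SIAM J. Comput. **47** (2018).

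[HM24] H. Huang and E. Mossel, *Low degree hardness for broadcasting on trees*, arXiv:2402.13359.

[HM25] H. Huang and E. Mossel, *Optimal low degree hardness for broadcasting on trees*, arXiv:2502.04861.

[JKLM19] V. Jain, F. Koehler, J. Liu and E. Mossel, *Accuracy-memory tradeoffs and phase transitions in belief propagation*, COLT, 2019.

[JM04] S. Janson and E. Mossel, *Robust reconstruction on trees is determined by the second eigenvalue*, Ann. Probab. **32** (2004).

[KH16] D. Krotov and J. Hopfield, *Dense associative memory for pattern recognition*, NeurIPS, 2016.

[KM22] F. Koehler and E. Mossel, *Reconstruction on trees and low-degree polynomials*, NeurIPS, 2022.

[KV83] V. Kaimanovich and A. Vershik, *Random walks on discrete groups: boundary and entropy*, Ann. Probab. **11** (1983).

[MMS20] A. Moitra, E. Mossel and C. Sandon, *Parallels between phase transitions and circuit complexity?*, COLT, 2020.

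[Mos16] E. Mossel, *Deep learning and hierarchical generative models*, arXiv:1612.09057.

[MP03] E. Mossel and Y. Peres, *Information flow on trees*, Ann. Appl. Probab. **13** (2003).

[New88] C. Newman, *Memory capacity in neural network models: rigorous lower bounds*, Neural Networks **1** (1988).

[WFE+19] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner and M. Osborne, *On the limitations of representing functions on sets*, ICML, 2019.

[ZKR+17] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola, *Deep sets*, NeurIPS, 2017.
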